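\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fail}{\operatorname{Fail}}

\begin{document}
\title{Optimal Rescaled Sampling for Arbitrary Objective Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Meunier, Doerr, Rapin and Teytaud proved that, on the $d$-dimensional sphere function with a standard Gaussian optimum, the best of $\lambda$ Gaussian samples of variance $\Theta(\log(\lambda)/d)$ improves on the center by a factor $1-\Theta(\log(\lambda)/d)$. They left the extension beyond quadratic functions open. We extend their theorem to every measurable objective function and determine the exact limit of the worst-case success probability. No search distribution improves on this limit. The sphere is a hardest objective up to confidence level $1-1/e$, above which other squared norms are harder. For smooth product priors we find the sharp worst-case gain of Gaussian sampling, which depends on the Fisher information of the prior.
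\end{abstract}

\section{Introduction}

In one-shot optimization, $\lambda$ points of $\R^d$ are evaluated in parallel on a black-box function $f$, and the best one is kept. Suppose that the optimum $x^*$ has the prior distribution $\N(0,I_d)$. Cauwet et al.~\cite{cauwet} showed that, for $f(x)=\|x-x^*\|^2$ and a sub-exponential budget, sampling from the prior is worse than evaluating only the center $0$. Meunier, Doerr, Rapin and Teytaud~\cite{mdrt} then showed that sampling from $\N(0,\sigma^2I_d)$, with a suitable $\sigma^2=\Theta(\log(\lambda)/d)$, reaches the value $(1-\epsilon)f(0)$ with $\epsilon=\Theta(\log(\lambda)/d)$. They also showed that no choice of $\sigma$ gives a gain of larger order.

Their proofs use $\chi^2$ tail bounds and are tied to the sphere function. Their experiments suggest that the same rescaling helps on ill-conditioned and multimodal functions. They remark that the theory extends to quadratic forms, and they leave wider families for future work, even functions with a second-order Taylor expansion.

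\paragraph{Our Theoretical Result.}
We remove all assumptions on the objective other than measurability. The best sample is compared with the point $(1-\sqrt{1-\epsilon})\,x^*$, reached by a step from the center straight towards the unknown optimum. When $f$ is the squared distance to $x^*$ in any norm, this is exactly the criterion of~\cite{mdrt}. For $\lambda\to\infty$ and $\log\lambda=o(d)$, we prove that the largest $\epsilon$ that i.i.d.\ sampling can guarantee with probability $\delta$ for every objective is
\begin{equation}\label{eq:main}
\epsilon^*=1-\left(\frac{\mu_\delta\sqrt{4\pi\log\lambda}}{\lambda}\right)^{2/d}+o\!\left(\frac1d\right),
\end{equation}
where
\begin{equation}\label{eq:mudelta}
\mu_\delta=\log\frac1{1-\delta}\ \ \text{if }\delta\le1-\frac1e,
\qquad
\mu_\delta=\frac1{e(1-\delta)}\ \ \text{if }\delta\ge1-\frac1e .
\end{equation}
This value is attained by Gaussian sampling with variance equal to the gain, $\sigma^2=\epsilon$. The precision $o(1/d)$ determines the required budget up to a factor $1+o(1)$. Deterministic, quasi-random and other dependent designs can save at most a factor $2$ in the budget. We also find the required budget up to a constant factor when it is exponential or larger, and we treat non-Gaussian priors.

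\paragraph{Related Work.}
For the sphere function alone, the problem is one of Gaussian vector quantization. The leading term $1-\lambda^{-2/d}$ comes from Shannon's distortion-rate function~\cite{shannon}, refined in~\cite{kv,ztm}. The constant in $\epsilon\sim2\log(\lambda)/d$ also appears in the progress rate of evolution strategies~\cite{beyer}. Pronzato and Zhigljavsky~\cite{pz1,pz2} optimize random designs for the Euclidean distance, including at sub-exponential budgets. We claim no novelty for the sphere case. Wider function classes are treated in~\cite{avg}, for averaging strategies in fixed dimension.

The closest result on unknown objectives is due to Harbuzova, Ordentlich and Polyanskiy~\cite{hop}. They show that one codebook of exponential size is within $0.11$ bit per dimension of the best codebook for each positive semidefinite quadratic form. Their benchmark adapts to the objective, which ours does not. On the other hand, their result is restricted to quadratic forms, and its overhead of $2^{0.11d}$ exceeds the whole budget considered in~\cite{mdrt}. For finite alphabets and additive distortion measures, see~\cite{mw,merhav}.

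Finally, soft covering~\cite{cuff,scp} allows one to select a sample whose error is approximately $\N(0,(1-\epsilon)I_d)$ in law. This applies to any objective, but it compares distributions and does not compare two values on the same instance. Its standard form also uses $(1-\epsilon)^{-d/2}e^{O(\sqrt{d\epsilon})}$ samples, whereas we use $O((1-\epsilon)^{-d/2}\sqrt{d\epsilon})$.

\section{Problem Statement}

The objective is $f(x)=g(x^*-x)$, where $g:\R^d\to\R$ is an unknown Borel function that does not depend on $x^*$. If $g$ is minimal at $0$, then $x^*$ is an optimum of $f$, but the proofs do not use this. Except in Theorem~\ref{thm:prior}, we take $x^*\sim\N(0,I_d)$. Other nondegenerate Gaussian priors reduce to this one by an affine change of variables.

A \textit{design} is a random tuple $(x_1,\ldots,x_\lambda)$ independent of $x^*$. For $\epsilon\in(0,1)$, put $\theta=\sqrt{1-\epsilon}$. The design \textit{succeeds} if
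\begin{equation}\label{eq:success}
\min_{1\le i\le\lambda}f(x_i)\le f\big((1-\theta)x^*\big),
\quad\text{that is,}\quad
\min_{1\le i\le\lambda}g(x^*-x_i)\le g(\theta x^*).
\end{equation}
If $g$ is positively homogeneous of degree two, the right-hand side is $(1-\epsilon)f(0)$. The criterion of~\cite{mdrt} is the case $g=\|\cdot\|^2$, where $\|\cdot\|$ is the Euclidean norm. If $g$ is convex and minimal at $0$, success implies that the simple regret is at most $\theta$ times that of the center.

We write $\Fail(g)$ for the probability, over $x^*$ and the design, that~\eqref{eq:success} fails. We write $\Fail^*$ for the supremum of $\Fail(g)$ over all squares $g$ of norms on $\R^d$. For the Gaussian prior, our guarantees hold for all $g$, while the matching impossibility results need only squared norms.

\paragraph{Normalized Budget.} The results are expressed through
\[
T=d\epsilon,\qquad \bar p=\frac{\theta^d}{\sqrt{2\pi T}},\qquad \mu=\lambda\bar p,
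\]
and the function
\[
\Psi(z)=\max_{0<a\le1}ae^{-az}=
\begin{cases}e^{-z},&0\le z\le1,\\ 1/(ez),&z\ge1.\end{cases}
\]
The number $\mu_\delta$ in~\eqref{eq:mudelta} solves $\Psi(\mu_\delta)=1-\delta$. All limits are taken as $d\to\infty$. The regime of~\cite{mdrt} is
\begin{equation}\label{eq:regime}
\lambda=\lambda_d\to\infty\qquad\text{and}\qquad\log\lambda=o(d).
\end{equation}
The letter $C$ denotes absolute constants, which may change from line to line.

\section{Theoretical Results}

We give a sufficient condition, then a matching necessary condition, and then the optimal gain. The ideas are sketched in Sec.~\ref{sec:sketch}, and the complete proofs are in the appendices.

\begin{theorem}[Sufficient condition on rescaling]\label{thm:suff}
Let $d,\lambda\ge1$ and $\epsilon\in(0,1)$. Draw $x_1,\ldots,x_\lambda$ independently from $\N(0,\epsilon I_d)$. Then, for every Borel function $g$,
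\[
\Fail(g)\le\E\,\Psi\big(\mu e^{-\epsilon N^2/2}\big)+CT^{-1/8}
\le\Psi(\mu)+\frac\epsilon2+CT^{-1/8},
\]
where $N\sim\N(0,1)$.
\end{theorem}

The next theorem shows that no search distribution, Gaussian or not, improves on $\Psi(\mu)$. It also shows that attaining this value leaves little freedom in the scale.

\begin{theorem}[Necessary condition on rescaling]\label{thm:nec}
Suppose that $\epsilon\to0$, $T\to\infty$ and $\mu\to\mu_0\in(0,\infty)$. Let $x_1,\ldots,x_\lambda$ be i.i.d.\ with an arbitrary law $Q_d$. Then
\[
\Fail^*\ge\Psi(\mu_0\rho_d)-o(1),
\qquad\text{where}\quad
\rho_d=\E\exp\left(-\frac{(\|x_1\|^2-T)^2}{8T}\right)\le1 .
\]
In particular, $\Fail^*\le\Psi(\mu_0)+o(1)$ requires that $(\|x_1\|^2-T)/\sqrt T\to0$ in probability. For $Q_d=\N(0,\sigma^2I_d)$, it requires that $\sigma^2=\epsilon\,(1+o(T^{-1/2}))$.
\end{theorem}

Under these hypotheses, the minimax failure probability of i.i.d.\ sampling therefore tends to $\Psi(\mu_0)$. On the sphere function, sampling from $\N(0,\epsilon I_d)$ fails with probability $e^{-\mu_0}+o(1)$ (Remark~\ref{rem:sphere}). So the sphere is asymptotically a hardest objective if and only if $\mu_0\le1$.

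\begin{theorem}[Optimal approximation factor]\label{thm:approx}
Assume~\eqref{eq:regime}. Fix $\delta\in(0,1)$ and $z>0$, and put
\[
\epsilon(z)=1-\big(z\sqrt{4\pi\log\lambda}\,/\lambda\big)^{2/d}.
\]
The following statements hold for all sufficiently large $d$.
\begin{enumerate}
\item[(i)] If $z>\mu_\delta$ and $\epsilon=\epsilon(z)$, then i.i.d.\ sampling from $\N(0,\epsilon I_d)$ has $\Fail(g)\le1-\delta$ for every Borel function $g$.
\item[(ii)] If $z<\mu_\delta$ and $\epsilon\ge\epsilon(z)$, then every i.i.d.\ design has $\Fail^*>1-\delta$.
\item[(iii)] If $z\le\mu_\delta/2$ and $\epsilon\ge\epsilon(z)$, then every design has $\Fail^*>1-\delta$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) give~\eqref{eq:main}. Since Theorem~\ref{thm:suff} allows any $\epsilon$, it also covers budgets outside~\eqref{eq:regime}.

\begin{corollary}[All growth rates of the budget]\label{cor:all}
For every $\delta\in(0,1)$ there is $C_\delta$ such that, whenever $T\ge C_\delta$ and $\mu\ge C_\delta$, i.i.d.\ sampling from $\N(0,\epsilon I_d)$ has $\Fail(g)\le1-\delta$ for every $g$. Conversely, every design succeeds on the sphere function with probability at most $C\mu$. For $T\ge C_\delta$, the optimal budget is thus $\Theta_\delta\big(\sqrt{d\epsilon}\,(1-\epsilon)^{-d/2}\big)$.
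\end{corollary}

The last theorem covers other priors and variances that are not optimally tuned. It is sharp to first order.

\begin{theorem}[Other priors and other variances]\label{thm:prior}
Let the coordinates of $x^*$ be i.i.d.\ with a fixed density $e^{-U}$, where $U\in C^2(\R)$ and $U''$ is bounded. Assume that $M=\int s^2e^{-U(s)}ds$ is finite, and let $J=\int U'(s)^2e^{-U(s)}ds$. Assume~\eqref{eq:regime}, fix $b,c>0$, and put
\[
\sigma^2=b\,\frac{\log\lambda}d,\qquad
\epsilon=c\,\frac{\log\lambda}d,\qquad
\Gamma=\frac18\left(Jb+2c+\frac{Mc^2}b\right).
\]
Draw $x_1,\ldots,x_\lambda$ independently from $\N(0,\sigma^2I_d)$.
\begin{enumerate}
\item[(i)] If $\Gamma<1$, then $\sup_g\Fail(g)\to0$.
\item[(ii)] If $\Gamma>1$, then $\Fail(g)\to1$ for $g(w)=\sum_{j=1}^dH(w_j/\theta)$, where $H(s)=U(s)+cs^2/(2b)$.
\end{enumerate}
\end{theorem}

The function in (ii) is convex and minimal at $0$ when the prior is even and log-concave. The best choice of variance is $b=c\sqrt{M/J}$, and the resulting threshold for the gain is
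\[
\epsilon=\frac4{1+\sqrt{MJ}}\cdot\frac{\log\lambda}d .
\]
Some gain $c>0$ is guaranteed for all objectives if and only if $b<8/J$. For the Gaussian prior we have $M=J=1$, and the threshold at a given $b$ is $c=\sqrt{8b}-b$. The choice $b=1$ used in the experiments of~\cite{mdrt} thus achieves every $c<2\sqrt2-1$ on every objective, against the optimum $2$ at $b=2$.

\subsection{Proof Sketches}\label{sec:sketch}

A change of measure replaces the normalized error $(x^*-x_1)/\theta$ by a point $X'$ such that $x^*$ and $X'$ are i.i.d.\ given an auxiliary variable. The objective then enters only through the rank of $x^*$, whose law can be bounded independently of $g$. This use of a reversible chain comes from the Monte Carlo tests of Besag and Clifford~\cite{bc}. Combined with the known bound on averaged $p$-values~\cite{meng,rusch} and Girsanov's theorem, it gives Theorem~\ref{thm:prior}(i). The Fisher information enters there much as in the scaling of Metropolis algorithms~\cite{rgg}.

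Theorem~\ref{thm:suff} needs a sharper inequality. Let $p(x^*)$ be the conditional success probability of one sample. We cut $\R^d$ into shells on which $\|x\|^2/2$ varies by $\ell$. On each shell, the integral of a reciprocal rank is a logarithm, of size $\ell+O(\log T)$ whatever $g$ is. For small $\epsilon$, this shows that the \textit{harmonic} mean of $p(x^*)$, slightly regularized, is at least $(1-o(1))\bar p$. The function $\Psi$ then comes from Jensen's inequality.

For Theorem~\ref{thm:nec}, we intersect the Euclidean ball with many random slabs, in the spirit of Nazarov's random polytopes~\cite{nazarov}. A fraction $a$ of the unit sphere survives. With probability $a$ the direction of $x^*$ survives. Each sample that succeeds on the sphere function then still succeeds only with probability about $a$. This produces the term $ae^{-a\mu}$ in the definition of $\Psi$.

\section{Conclusions and Future Work}

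The benefit of reducing the variance does not depend on smoothness, convexity or conditioning of the objective. For a Gaussian prior and a sub-exponential budget, the rule $\sigma^2=\epsilon$ is asymptotically minimax among all i.i.d.\ designs.

Three questions are not settled here. For dependent designs, our bounds on the budget differ by a factor of up to $2$. For non-Gaussian priors, Theorem~\ref{thm:prior} is sharp only for Gaussian sampling, and other search distributions may do better. Finally, we have not optimized the error term $T^{-1/8}$, which decays too slowly to give numerical guarantees at practical budgets.

\section*{Appendix A: Relevant Bounds for Gaussian Vectors and Ranks}

In the appendices we write $X=x^*$ and $u(x)=\|x\|^2/2$. We use three properties of $\Psi$.
\begin{itemize}
\item[(P1)] $\Psi$ decreases continuously and strictly from $1$ to $0$, and $\Psi(z)\ge e^{-z}$.
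\item[(P2)] $|\Psi(z)-\Psi(z')|\le|\log(z/z')|$ for $z,z'>0$, since $|z\Psi'(z)|\le1/e$.
\item[(P3)] $r\mapsto\Psi(1/r)$ is increasing and concave on $(0,\infty)$. Indeed, it equals $r/e$ for $r\le1$ and the concave function $e^{-1/r}$ for $r\ge1$, and the derivatives agree at $1$.
\end{itemize}

\begin{lemma}[Normal approximation]\label{lem:be}
Let $Z\sim\N(0,I_d)$, and let $D=\alpha\|Z\|^2+\langle y,Z\rangle+\alpha_0$ be nonconstant. Let $\tilde D$ be normal with the same mean and the same variance $2\alpha^2d+\|y\|^2$. If $\phi:\R\to\R$ has total variation at most $L$, then $|\E\phi(D)-\E\phi(\tilde D)|\le CL/\sqrt d$.
\end{lemma}
\begin{proof}
After a rotation, $D-\E D$ is the sum of the i.i.d.\ variables $\alpha(Z_j^2-1)+\|y\|Z_j/\sqrt d$. Their third absolute moment is at most $C(2\alpha^2+\|y\|^2/d)^{3/2}$. By the Berry--Esseen theorem, the distribution functions of $D$ and $\tilde D$ differ by at most $C/\sqrt d$. Both are continuous, and integration by parts gives the claim. \qed
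\end{proof}

\begin{lemma}[One point on the sphere function]\label{lem:point}
Let $y\in\R^d$, $X\sim\N(0,I_d)$ and $W=(X-y)/\theta$.
\begin{enumerate}
\item[(a)] For all $r\ge0$, we have $\Prob[u(X)-u(W)\ge r]\le Ce^{-r}\bar p$.
\item[(b)] If $\epsilon\to0$ and $T\to\infty$, then, uniformly in $y$,
\[
\Prob[u(X)\ge u(W)]=\bar p\,\Big(e^{-(\|y\|^2-T)^2/(8T)}+o(1)\Big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The substitution $x=y+\theta w$ gives
\[
\Prob[u(X)-u(W)\ge r]=\theta^d\,\E\big[e^{-D}\one_{D\ge r}\big],
\]
where $D=u(y+\theta Z)-u(Z)=\theta\langle y,Z\rangle+(\|y\|^2-\epsilon\|Z\|^2)/2$. This variable has mean $m=(\|y\|^2-T)/2$ and variance $s^2=\theta^2\|y\|^2+\epsilon T/2$. By Lemma~\ref{lem:be}, replacing $D$ by $\tilde D\sim\N(m,s^2)$ changes the expectation by at most $Ce^{-r}/\sqrt d=Ce^{-r}\sqrt{\epsilon/T}$. It therefore suffices to treat $\tilde D$.

(a) If $\|y\|^2\ge T/2$, then $s^2\ge T/2$, so the density of $\tilde D$ is at most $(\pi T)^{-1/2}$. Otherwise $m\le-T/4$ and $s^2\le T/2$, so $\Prob[\tilde D\ge0]\le e^{-T/16}\le CT^{-1/2}$. In both cases the expectation is at most $Ce^{-r}T^{-1/2}$.

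(b) We have $s^2=T(1-\epsilon/2)+2\theta^2m$. If $|m|\le T^{2/3}$, then $s^2=T(1+o(1))$, and the density of $\tilde D$ is $O(1/T)$-Lipschitz. Up to $O(1/T)$, the expectation equals the value of this density at $0$, which is $(2\pi T)^{-1/2}(e^{-m^2/(2T)}+o(1))$. If $|m|>T^{2/3}$, then $e^{-m^2/(2T)}=o(1)$, and the expectation is at most
\[
e^{-|m|/2}+\Prob\big[|\tilde D-m|\ge|m|/2\big]
\le e^{-|m|/2}+2e^{-m^2/(8T+16|m|)}=o(T^{-1/2}).
\]
All these estimates are uniform in $y$. \qed
\end{proof}

\begin{lemma}[Ranks]\label{lem:rank}
Let $\nu$ be a finite Borel measure on $\R^d$, let $h:\R^d\to\R$ be Borel, and put $t(x)=\nu\{w:h(w)\le h(x)\}$. Then $\nu\{t\le z\}\le z$ for all $z\ge0$. Moreover, for every Borel set $B$ and every nonincreasing $\phi:[0,\infty)\to[0,\infty)$,
\[
\int_B\phi(t(x))\,\nu(dx)\le\int_0^{\nu(B)}\phi(z)\,dz .
\]
\end{lemma}
\begin{proof}
The set $I=\{r:\nu\{h\le r\}\le z\}$ is empty or an interval unbounded to the left. By continuity from below, $\nu\{t\le z\}=\nu\{h\in I\}\le z$. For $r\ge0$, let $L(r)$ be the length of the interval $\{\phi>r\}$. The first claim gives $\nu(B\cap\{\phi(t)>r\})\le\min\{\nu(B),L(r)\}$. Integrating over $r$ gives the second. \qed
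\end{proof}

\begin{lemma}[Averaged ranks~\cite{meng,rusch}]\label{lem:meng}
Let $X,X'$ be i.i.d.\ conditionally on $V$, and put $r(X)=\Prob[h(X')\le h(X)\mid X]$. Then $\Prob[r(X)\le z]\le2z$ for all $z\ge0$.
\end{lemma}
\begin{proof}
Let $F=\Prob[h(X')\le h(X)\mid V,X]$ and $E=\{r(X)\le z\}$. Lemma~\ref{lem:rank}, applied conditionally on $V$, gives $\Prob[F\le s]\le s$. Since $r(X)=\E[F\mid X]$, we obtain
$z\Prob[E]\ge\E[F\one_E]\ge\int_0^{\Prob[E]}(\Prob[E]-s)\,ds=\Prob[E]^2/2$. \qed
\end{proof}

\section*{Appendix B: Proof of Theorem~\ref{thm:suff} (Sufficient Condition)}

The second inequality of the theorem follows from (P2). For the first, we may assume that $T$ exceeds a large absolute constant. Put $\ell=T^{1/4}$ and $\eta=T^{-1/8}$, and note that $d\ge T$. All implied constants in this proof are absolute.

\paragraph{Step 1: Change of measure.}
Let $h(w)=g(\theta w)$ and $W=(X-x_1)/\theta$, and put $p(x)=\Prob[h(W)\le h(x)\mid X=x]$. Then
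\begin{equation}\label{eq:fail}
\Fail(g)=\E(1-p(X))^\lambda\le\E e^{-\lambda p(X)}.
\end{equation}
With $V,Z,Z'$ independent standard Gaussian vectors, write
\[
X=\sqrt\theta\,V+\sqrt{1-\theta}\,Z,\qquad X'=\sqrt\theta\,V+\sqrt{1-\theta}\,Z'.
\]
Given $X=x$, we have $X'\sim\N(\theta x,\epsilon I_d)$ and $W\sim\N(x/\theta,\epsilon\theta^{-2}I_d)$. Since
\[
\|w-\theta x\|^2-\|x-\theta w\|^2=\epsilon(\|w\|^2-\|x\|^2),
\]
the density of $W$ at $w$ is $\theta^de^{u(w)-u(x)}$ times that of $X'$.

Given $V=v$, the vectors $X$ and $X'$ are i.i.d.\ with law $P_v=\N(\sqrt\theta v,(1-\theta)I_d)$. The measure $\nu_v(dw)=e^{u(w)}P_v(dw)$ is finite, because $1-\theta<1$. Define
\[
t_v(x)=\nu_v\{w:h(w)\le h(x)\},\qquad R=e^{-u(X)}t_V(X).
\]
Then
\begin{equation}\label{eq:change}
\theta^{-d}p(X)=\E\big[e^{u(X')-u(X)}\one_{h(X')\le h(X)}\mid X\big]=\E[R\mid X].
\end{equation}

\paragraph{Step 2: A reciprocal rank inequality on each shell.}
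Fix an integer $j\ge0$ and the shell $B=\{x:j\ell\le u(x)<(j+1)\ell\}$. Put $A=P_V(B)/\ell>0$. Then $\nu_V(B)\le\ell Ae^{(j+1)\ell}$, and Lemma~\ref{lem:rank} gives
\begin{align*}
\E\left[\frac{\one_B(X)}{R+A/T}\,\Big|\,V\right]
&=\int_B\frac{\nu_V(dx)}{t_V(x)+Ae^{u(x)}/T}\\
&\le\int_0^{\ell Ae^{(j+1)\ell}}\frac{dz}{z+Ae^{j\ell}/T}
=\log(1+T\ell e^\ell)\le(1+C\eta)\,\ell .
\end{align*}
We multiply by $A^2$ and take expectations. As $\ell A^2=\E[\one_B(X)A\mid V]$, this gives
\[
\E\left[\one_B(X)\frac{A^2}{R+A/T}\right]\le(1+C\eta)\,\E[\one_B(X)A].
\]
Let $\bar A(x)=\E[A\mid X=x]=\Prob[X'\in B\mid X=x]/\ell$. By the Cauchy--Schwarz inequality,
\[
\bar A(X)^2\le\E\left[\frac{A^2}{R+A/T}\,\Big|\,X\right]\E[R+A/T\mid X].
\]
Together with~\eqref{eq:change}, this yields
\begin{equation}\label{eq:shell}
\E\left[\one_B(X)\frac{\bar A(X)^2}{\theta^{-d}p(X)+\bar A(X)/T}\right]
\le(1+C\eta)\,\E[\one_B(X)\bar A(X)].
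\end{equation}

\paragraph{Step 3: The weight $\bar A$ is almost constant on a typical shell.}
Define
\[
n(x)=\frac{\|x\|^2-d}{\sqrt{2d}},\qquad
G(n)=\frac1{\sqrt{1-\epsilon/2}}\exp\left(-\frac{\epsilon n^2}{4-2\epsilon}\right)\ge e^{-\epsilon n^2/2}.
\]
Call $B$ \textit{typical} if it contains a point $x_B$ with $|n(x_B)|\le\frac12\sqrt{\log T}$. By Lemma~\ref{lem:be}, the other shells have total probability $O(\eta)$.

Let $B$ be typical, and put $G_B=G(n(x_B))$, so that $G_B\ge\eta$. On $B$, the function $n$ varies by at most $\ell\sqrt{2/d}=O(\eta^2)$. The function $G$ is $C$-Lipschitz. Hence
\begin{equation}\label{eq:G}
G(n(x))=G_B+O(\eta^2)=G_B(1+O(\eta))\qquad(x\in B).
\end{equation}
Given $X=x\in B$, the increment $D=u(X')-u(x)$ has the law of
\[
\theta\sqrt\epsilon\,\langle x,Z''\rangle+\frac\epsilon2\big(\|Z''\|^2-\|x\|^2\big),\qquad Z''\sim\N(0,I_d).
\]
Its mean is $-\epsilon\,n(x)\sqrt{d/2}$, and its variance is
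\[
T\big(1-\epsilon/2+\theta^2n(x)\sqrt{2/d}\big)=T(1-\epsilon/2)(1+O(\eta^2)).
\]
The normal density $\varphi_x$ with this mean and variance is $O(1/T)$-Lipschitz, and
\begin{equation}\label{eq:density}
\varphi_x(0)=\frac{G(n(x))+O(\eta^2)}{\sqrt{2\pi T}} .
\end{equation}
The event $X'\in B$ says that $D$ lies in a given interval of length $\ell$ containing $0$. By Lemma~\ref{lem:be},
\[
\bar A(x)=\varphi_x(0)+O(\ell/T)+O\big(1/(\ell\sqrt d)\big).
\]
Both error terms are $O(\eta^2/\sqrt T)$. Using~\eqref{eq:G}, \eqref{eq:density} and $G_B\ge\eta$, we get
\begin{equation}\label{eq:Abar}
\bar A(x)=\frac{G_B}{\sqrt{2\pi T}}\,(1+O(\eta))\qquad(x\in B).
\end{equation}

\paragraph{Step 4: Conclusion.}
On a typical shell $B$, put $S=p(X)/(\bar p\,G_B)$. Substituting~\eqref{eq:Abar} into~\eqref{eq:shell} gives
\begin{equation}\label{eq:harmonic}
\E\left[\frac1{S+2/T}\,\Big|\,X\in B\right]\le1+C\eta .
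\end{equation}
Let $z=\min\{\mu G_B,\sqrt T\}$. Since $\lambda p(X)=\mu G_BS$, property (P1) gives
\[
e^{-\lambda p(X)}\le e^{-zS}\le e^{-z(S+2/T)}+\frac{2z}T\le\Psi\big(z(S+2/T)\big)+\frac2{\sqrt T}.
\]
By (P3), Jensen's inequality and~\eqref{eq:harmonic},
\[
\E\big[e^{-\lambda p(X)}\mid X\in B\big]
\le\Psi\Big(\frac z{1+C\eta}\Big)+\frac2{\sqrt T}
\le\Psi(\mu G_B)+O(\eta).
\]
The last step uses (P2) and $\Psi(\sqrt T)\le T^{-1/2}$. By~\eqref{eq:G}, (P1) and (P2), every $x\in B$ satisfies $\Psi(\mu G_B)\le\Psi(\mu e^{-\epsilon n(x)^2/2})+O(\eta)$. Summing over the shells in~\eqref{eq:fail}, we obtain
\[
\Fail(g)\le\E\,\Psi\big(\mu e^{-\epsilon n(X)^2/2}\big)+O(\eta).
\]
The function $n\mapsto\Psi(\mu e^{-\epsilon n^2/2})$ has total variation at most $2$. By Lemma~\ref{lem:be}, replacing $n(X)$ by $N$ costs $O(d^{-1/2})=O(\eta)$. \qed

\begin{remark}\label{rem:sphere}
For the sphere function, \eqref{eq:change} reads $\theta^{-d}p(x)=\E[e^D\one_{D\le0}\mid X=x]$. On typical shells this equals $\varphi_x(0)+O(1/T+d^{-1/2})$, by Lemma~\ref{lem:be}. If $\epsilon\to0$, $T\to\infty$ and $\mu\to\mu_0\in(0,\infty)$, then~\eqref{eq:density} gives $\lambda p(X)\to\mu_0$ in probability. Hence $\Fail(\|\cdot\|^2)\to e^{-\mu_0}$.
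\end{remark}

\section*{Appendix C: Proof of Theorem~\ref{thm:nec} (Necessary Condition)}

For an arbitrary design, put $W_i=(X-x_i)/\theta$. Call $i$ a \textit{hit} if $\|W_i\|\le\|X\|$, that is, if $x_i$ succeeds on the sphere function. Let $K$ be the number of hits.

\begin{proposition}\label{prop:norm}
Suppose that $\epsilon\to0$, $T\to\infty$ and $\mu=O(1)$, and fix $a\in(0,1]$. Then, uniformly over all designs and with the convention $0^0=1$,
\[
\Fail^*\ge a\,\E(1-a)^K-o(1).
\]
\end{proposition}
\begin{proof}
For $a=1$, take the Euclidean norm. Assume from now on that $a<1$.

\textit{Geometry of the hits.} Let $\mathcal E$ be the event that $d/2\le\|X\|^2\le2d$ and that every hit $i$ satisfies
\[
T/2\le\|x_i\|^2\le2T,\qquad u(X)-u(W_i)\le T^{1/3}.
\]
We apply Lemma~\ref{lem:point} conditionally on the design and take a union bound:
\[
\Prob[\mathcal E^c]\le o(1)+\mu\big(e^{-T/32}+o(1)+Ce^{-T^{1/3}}\big)=o(1).
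\]
Put $w_0=X/\|X\|$ and $w_i=W_i/\|X\|$. On $\mathcal E$, every hit satisfies
\begin{equation}\label{eq:radius}
1-4T^{1/3}/d\le\|w_i\|^2\le1 .
\end{equation}
Moreover, $\theta(w_i-w_0)=(1-\theta)w_0-x_i/\|X\|$, where $1-\theta\le\epsilon$ and $\sqrt\epsilon/2\le\|x_i\|/\|X\|\le2\sqrt\epsilon$. For large $d$, it follows that $\sqrt\epsilon/3\le\|w_i-w_0\|\le3\sqrt\epsilon$. With the parallelogram identity, this gives
\begin{equation}\label{eq:angle}
\|w_i\pm w_0\|^2\le4-\epsilon/9\qquad\text{for both signs.}
\end{equation}

\textit{A random norm.} Let $\gamma_d=\N(0,I_d)$, let $\bar\Phi$ be the standard normal tail function, and put $\beta=(T^{1/3}/\epsilon)^{1/2}$. Independently of $X$ and of the design, let $\Pi$ be a Poisson process on $\R^d$ with the finite intensity measure
\[
\Lambda=\frac{\log(1/a)}{2\bar\Phi(\beta)}\,\gamma_d .
\]
It defines the norm
\[
\|w\|_\Pi=\max\Big\{\|w\|,\ \max_{\xi\in\Pi}|\langle\xi,w\rangle|/\beta\Big\},
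\]
where an empty maximum is $0$. Let $\mathcal C(w)=\{\xi:|\langle\xi,w\rangle|>\beta\}$, so that $\Lambda(\mathcal C(w_0))=\log(1/a)$.

Consider a hit $i$ on $\mathcal E$. By~\eqref{eq:radius}, we have $\beta^2(\|w_i\|^{-2}-1)=O(T^{-1/3})$. Since $\beta\to\infty$ and $\bar\Phi(s)\sim e^{-s^2/2}/(s\sqrt{2\pi})$, it follows that
\[
\gamma_d(\mathcal C(w_i))=2\bar\Phi(\beta/\|w_i\|)=2\bar\Phi(\beta)(1+o(1)).
\]
If $\xi\in\mathcal C(w_i)\cap\mathcal C(w_0)$, then $|\langle\xi,w_i\pm w_0\rangle|>2\beta$ for one of the two signs. We use~\eqref{eq:angle} and the bound $\bar\Phi(s)\le\bar\Phi(\beta)e^{-(s^2-\beta^2)/2}$ for $s\ge\beta$ to get
\[
\gamma_d(\mathcal C(w_i)\cap\mathcal C(w_0))
\le4\bar\Phi\Big(\frac\beta{\sqrt{1-\epsilon/36}}\Big)
\le4\bar\Phi(\beta)e^{-T^{1/3}/72}.
\]
So there is a deterministic sequence $a_d\to a$ such that, on $\mathcal E$, every hit satisfies $\Lambda(\mathcal C(w_i)\setminus\mathcal C(w_0))\ge\log(1/a_d)$.

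\textit{Failure on the random norm.} Condition on $X$ and the design, in $\mathcal E$. Suppose that $\Pi$ misses $\mathcal C(w_0)$ and meets $\mathcal C(w_i)\setminus\mathcal C(w_0)$ for every hit $i$. Then $\|w_0\|_\Pi=1$ and $\|w_i\|_\Pi>1$ for every hit. The other samples have $\|w_i\|_\Pi\ge\|w_i\|>1$. Thus the design fails for $g=\|\cdot\|_\Pi^2$.

The process misses $\mathcal C(w_0)$ with probability $a$, independently of its restriction to the complement. The other $K$ events are increasing in $\Pi$, and each has probability at least $1-a_d$. Increasing events of a Poisson process are positively correlated (the Harris--FKG inequality~\cite[Theorem~20.4]{lp}). Hence
\[
\E_\Pi\Fail(\|\cdot\|_\Pi^2)\ge a\,\E\big[\one_{\mathcal E}(1-a_d)^K\big]
\ge a\,\E(1-a)^K-\Prob[\mathcal E^c]-|a_d-a|\,\E K .
\]
By Lemma~\ref{lem:point}(a), $\E K\le C\mu=O(1)$. The left-hand side is at most $\Fail^*$. \qed
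\end{proof}

We now prove Theorem~\ref{thm:nec}. By Lemma~\ref{lem:point}(b), $\E K=\mu_0\rho_d+o(1)$. Also $\lambda=\mu/\bar p\to\infty$. Given $X$, the variable $K$ is binomial, so Jensen's inequality gives
\[
\E(1-a)^K=\E\Big(1-\frac a\lambda\,\E[K\mid X]\Big)^\lambda
\ge\Big(1-\frac a\lambda\,\E K\Big)^\lambda=e^{-a\mu_0\rho_d}+o(1).
\]
Along any subsequence on which $\rho_d$ tends to a limit $\rho$, Proposition~\ref{prop:norm} yields
\[
\liminf\Fail^*\ge\max_{0<a\le1}ae^{-a\mu_0\rho}=\Psi(\mu_0\rho).
\]
Since $\rho_d\in[0,1]$ and $\Psi$ is continuous, this proves the first claim.

If $\Fail^*\le\Psi(\mu_0)+o(1)$, then $\rho_d\to1$ by (P1). This means that $(\|x_1\|^2-T)/\sqrt T\to0$ in probability. For $Q_d=\N(0,\sigma^2I_d)$, each of the events $\|x_1\|^2\ge d\sigma^2$ and $\|x_1\|^2\le d\sigma^2$ has probability tending to $1/2$. Therefore $d\sigma^2=T+o(\sqrt T)$. \qed

\section*{Appendix D: Proof of Theorem~\ref{thm:approx} (Optimal Gain)}

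For squared norms, the failure probability is nondecreasing in $\epsilon$. So we may take $\epsilon=\epsilon(z)$ in all three parts. By~\eqref{eq:regime}, we then have $\epsilon\to0$, $T\sim2\log\lambda$, and $\mu=z\sqrt{2\log(\lambda)/T}\to z$.

Part (i) follows from Theorem~\ref{thm:suff}, because $\Psi(z)<1-\delta$. Part (ii) follows from Theorem~\ref{thm:nec}, which holds for every sequence $(Q_d)$, because $\Psi(z\rho_d)\ge\Psi(z)>1-\delta$. These two parts imply~\eqref{eq:main}, since $|\epsilon(z)-\epsilon(\mu_\delta)|\le\frac2d|\log(z/\mu_\delta)|$ for large $d$.

For part (iii), Lemma~\ref{lem:point}(b) gives $\E K\le z+o(1)$, uniformly over all designs. If $z\le1/2$, the sphere function gives $\Fail^*\ge1-z-o(1)$, and $1-z>e^{-2z}=\Psi(2z)$. If $z>1/2$, we apply Proposition~\ref{prop:norm} with $a=1/(1+z)$. By Jensen's inequality,
\[
\Fail^*\ge a(1-a)^z-o(1)=\frac{z^z}{(1+z)^{1+z}}-o(1).
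\]
By concavity of the logarithm,
\[
\frac{z^z}{(1+z)^{1+z}}=\exp\Big(-1-\int_z^{z+1}\log s\,ds\Big)\ge\frac1{e(z+1/2)}>\frac1{2ez}=\Psi(2z).
\]
In both cases the claim follows from $\Psi(2z)\ge\Psi(\mu_\delta)=1-\delta$. \qed

\paragraph{Proof of Corollary~\ref{cor:all}.}
Theorem~\ref{thm:suff} gives $\Fail(g)\le\E\Psi(\mu e^{-N^2/2})+CT^{-1/8}$ for every $\epsilon\in(0,1)$. By dominated convergence, the expectation tends to $0$ as $\mu\to\infty$. The converse follows from Lemma~\ref{lem:point}(a) with $r=0$ and a union bound. \qed

\section*{Appendix E: Proof of Theorem~\ref{thm:prior} (Other Priors)}

Put $\kappa=c/b=\epsilon/\sigma^2$, so that $H(s)=U(s)+\kappa s^2/2$. Let $U_d$ and $H_d$ be the sums of $U$ and of $H$ over the $d$ coordinates. Let $Y$ be a real random variable with density $e^{-U}$. As $U'$ grows at most linearly, $J$ is finite. Integration by parts gives $\E[YU'(Y)]=1$. Therefore
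\begin{equation}\label{eq:Gamma}
\frac{d\sigma^2}8\,\E H'(Y)^2=\frac{b\log\lambda}8\,(J+2\kappa+\kappa^2M)=\Gamma\log\lambda .
\end{equation}
Define $h$, $W$ and $p$ as in Step 1 of Appendix B, so that~\eqref{eq:fail} holds.

\paragraph{Part (i).}
Define $\tau$ by $e^{-\kappa\tau}=\theta$. Then $\tau\sim\sigma^2/2$. With $B_t$ a standard Brownian motion in $\R^d$, consider
\[
dX_t=-\nabla U_d(X_t)\,dt+\sqrt2\,dB_t,\qquad
d\zeta_t=\kappa\zeta_t\,dt+\sqrt2\,dB_t,\qquad X_0=\zeta_0=X .
\]
Given $X=x$, the vector $\zeta_\tau$ has law $\N(x/\theta,\sigma^2\theta^{-2}I_d)$, which is the law of $W$. The Langevin diffusion $(X_t)$ is stationary and reversible~\cite{bgl}. In particular, $X_0$ and $X_\tau$ are i.i.d.\ given $X_{\tau/2}$.

Both drifts are globally Lipschitz, and their difference is $\nabla H_d$. Girsanov's theorem~\cite[Sec.~3.5]{ks} gives
\[
p(x)=\E\big[e^{-\mathcal L}\one_{h(X_\tau)\le h(x)}\mid X_0=x\big],
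\]
where
\[
\mathcal L=\frac14\int_0^\tau\|\nabla H_d(X_t)\|^2dt-\frac1{\sqrt2}\int_0^\tau\langle\nabla H_d(X_t),dB_t\rangle .
\]
By~\eqref{eq:Gamma}, the first term has mean $(\Gamma+o(1))\log\lambda$. By stationarity and the law of large numbers in $L^1$, its mean absolute deviation is at most
\[
\frac\tau4\,\E\big|\|\nabla H_d(X)\|^2-d\,\E H'(Y)^2\big|=o(\tau d)=o(\log\lambda).
\]
The second term has mean $0$ and variance $(2\Gamma+o(1))\log\lambda$. Hence $\mathcal L/\log\lambda\to\Gamma$ in probability. Note that $\mathcal L$ does not depend on $g$.

Fix $\Gamma'\in(\Gamma,1)$ and $\alpha>0$. Put
\[
r(x)=\Prob[h(X_\tau)\le h(x)\mid X_0=x],\qquad
k(x)=\Prob[\mathcal L>\Gamma'\log\lambda\mid X_0=x].
\]
Then $p(x)\ge\lambda^{-\Gamma'}(r(x)-k(x))$. Lemma~\ref{lem:meng} gives $\Prob[r(X)\le2\alpha]\le4\alpha$, and Markov's inequality gives $\Prob[k(X)>\alpha]\to0$. By~\eqref{eq:fail},
\[
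\sup_g\Fail(g)\le4\alpha+o(1)+\exp(-\alpha\lambda^{1-\Gamma'}).
\]
We let $d\to\infty$ and then $\alpha\to0$.

\paragraph{Part (ii).}
Here $h=H_d$. One coordinate of $(X,W)$ is distributed as $(Y,Y')$, where $Y'=(Y+\sigma N)/\theta$ and $N\sim\N(0,1)$ is independent of $Y$. This pair has density
\[
q(y,y')=e^{-U(y)}\frac\theta{\sigma\sqrt{2\pi}}\,e^{-(y-\theta y')^2/(2\sigma^2)},
\]
which satisfies $q(y',y)=q(y,y')e^{H(y)-H(y')}$. So $\Delta=H(Y')-H(Y)$ has $\E e^{-\Delta}=1$, and
\[
1-\E e^{-\Delta/2}=\frac12\,\E\big(1-e^{-\Delta/2}\big)^2 .
\]
Since $\sigma\to0$ and $1-\theta=O(\sigma^2)$, we have $(1-e^{-\Delta/2})/\sigma\to H'(Y)N/2$ almost surely. By Fatou's lemma,
\[
\E e^{-\Delta/2}\le1-(1-o(1))\frac{\sigma^2}8\,\E H'(Y)^2 .
\]
A union bound, Markov's inequality and~\eqref{eq:Gamma} now give
\[
1-\Fail(g)\le\lambda\,\Prob[H_d(W)\le H_d(X)]\le\lambda\big(\E e^{-\Delta/2}\big)^d\le\lambda^{1-\Gamma+o(1)},
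\]
which tends to $0$ when $\Gamma>1$. \qed

\end{document}
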